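\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Improving on the Worst-Case Guarantee of One Shared Penalty\\
in 2-Wasserstein Group DRO Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group distributionally robust optimization can guard against shifts within groups by placing a Wasserstein ball around each group. To train nonconvex models, Konti et al.\ replace all of these balls by a Lagrangian relaxation with one shared penalty. We ask how far any efficient method can improve on this relaxation, for the quadratic transport cost and an unrestricted number of groups. For every class of subquadratic losses that is closed under translations and a simple blending operation, we show that the guarantee of globally solving the relaxation with the best single penalty is exactly the NP-hardness threshold of the original problem. The hardness holds on instances whose relaxation is a linear program for every choice of positive penalties. For nonnegative $L$-smooth losses, transport budget $\epsilon$ and optimal value below $a>L\epsilon$, the threshold is $2a/(2-\sqrt{L\epsilon/a})$. We also determine it for nonnegative, bounded and Lipschitz losses. Finally, we consider orthogonal regression with diagonal second moments, where each group has its own set of standardized features that may shift. At Wasserstein radius $r$, one penalty gives the approximation ratio $(2+2r)/(2+r)$, and every smaller constant ratio is NP-hard.
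\end{abstract}

\section{Introduction}

A model that is trained on data from several hospitals or demographic groups should work for each of them. Group distributionally robust optimization (Group DRO) pursues this goal by minimizing the largest group loss \cite{sagawa}. The distribution of a group is itself uncertain, however, particularly when the group is small. Konti et al.\ \cite{konti} therefore surround each empirical group distribution with a Wasserstein ball and minimize the largest loss over all the balls. Similar ambiguity sets have been used against spurious correlations \cite{jo} and in federated learning \cite{liu}. A different multi-source model intersects the balls \cite{rychener}.

The algorithm of \cite{konti} does not work with the balls directly. Following Sinha et al.\ \cite{sinha}, it charges the adversary a price $\gamma$ per unit of transport. The price is the same in every group, and the convergence analysis concerns this penalized objective. With one group, tuning $\gamma$ recovers the constrained optimum. With $G$ groups, exact duality calls for $G$ multipliers. One might therefore expect a better guarantee from learning a penalty for each group, or from abandoning penalties altogether.

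The search over multipliers is familiar from robust combinatorial optimization. One budget constraint can be handled by enumerating its multiplier \cite{bs}. A constant number of local budgets remains tractable, while some problems become hard when that number grows \cite{gl}. In Wasserstein-robust learning, the inner maximization is known to be hard for ReLU networks \cite{sinha}. These results leave open how well the constrained group problem can be approximated when its relaxation is easy. To our knowledge, no hardness threshold for this question has been published.

In this work, we determine the threshold and show that one shared penalty already attains it. We use the quadratic transport cost and treat the number of groups as part of the input. Theorem~\ref{thm:main} covers every class of subquadratic losses with two closure properties. Theorem~\ref{thm:table} gives closed forms for four standard classes. Theorem~\ref{thm:tls} gives the exact approximation ratio for fitting a hyperplane under the squared loss, when second moments are diagonal and each group has its own standardized shiftable features. The upper bounds are elementary, and the contribution lies in the matching lower bounds. These apply to all polynomial-time algorithms, on instances where the penalized problem reduces to linear programming.

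The form of Theorem~\ref{thm:main}, in which the gap of a relaxation becomes a hardness threshold, is modeled on Raghavendra's theorem for constraint satisfaction \cite{ragh}, although we do not need the Unique Games Conjecture. Our reductions start from Label Cover. Encoding it in a geometric problem and decoding from large coordinates is an established technique \cite{grsw,brs}. The first reduction passes through the task of finding a solution of a linear program whose coordinates avoid an interval. Brakensiek and Guruswami \cite{bg} gave exponential-time algorithms for that task.

Section~\ref{sec:setup} defines the problem and the loss classes. Section~\ref{sec:method} states the general result, and Section~\ref{sec:explicit} gives the explicit thresholds. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss their scope and conclude. All proofs are in the Appendix.

\section{Problem Setup}\label{sec:setup}

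A sample is a pair $(x,y)$. The adversary may move $x\in\R^d$, while $y$ holds the label and any fixed attributes. As in the supervised setting of \cite{sinha}, we use the cost
\[
c\big((x,y),(x',y')\big)=
\begin{cases}\frac12\|x-x'\|^2,& y=y',\\ +\infty,& y\ne y',\end{cases}
\]
and write $W_c$ for the associated optimal transport cost. Group $g\in[G]=\{1,\dots,G\}$ has an empirical distribution $\hat{\mathbb P}_g$. The loss $\Loss(\theta;x,y)$ of a model $\theta\in\Theta$ is continuous in $x$.

\subsection{Constrained and Penalized Objectives}

Fix a budget $\epsilon>0$, and let $r=\sqrt{2\epsilon}$ be the corresponding 2-Wasserstein radius. We give every group the same budget, so our lower bounds also apply to the problem with unequal budgets. The problem posed in \cite{konti} is
\begin{equation}\label{eq:constrained}
\OPT=\inf_{\theta\in\Theta}R(\theta),\qquad
R(\theta)=\max_{g}V_g(\theta),\qquad
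V_g(\theta)=\sup_{W_c(\mathbb P,\hat{\mathbb P}_g)\le\epsilon}\E_{\mathbb P}\,\Loss(\theta;x,y),
\end{equation}
where $\mathbb P$ ranges over distributions under which the loss is integrable. Its relaxation with penalty $\gamma$ minimizes
\begin{equation}\label{eq:penalized}
P_\gamma(\theta)=\max_g F_g(\theta,\gamma),\qquad
F_g(\theta,\gamma)=\E_{\hat{\mathbb P}_g}\sup_{x'}\Big\{\Loss(\theta;x',y)-\frac\gamma2\|x'-x\|^2\Big\}.
\end{equation}
We call $\theta$ a \emph{$\delta$-minimizer} if $P_\gamma(\theta)\le\inf_\Theta P_\gamma+\delta$. The two objectives are linked by standard duality.

\begin{proposition}[Duality; see \cite{bm,sinha}]\label{prop:dual}
For all $g$ and $\theta$, we have $V_g(\theta)=\inf_{\gamma>0}\{\gamma\epsilon+F_g(\theta,\gamma)\}$.
\end{proposition}

For a continuous $f:\R^d\to\R$, we write $V_f$ and $F_f$ for these quantities when the loss is $f$ and the data consist of one sample at the origin:
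\[
V_f=\sup_{\E\|X\|^2\le r^2}\E f(X),\qquad
F_f(\gamma)=\sup_x\Big\{f(x)-\frac\gamma2\|x\|^2\Big\}.
\]
We call $f$ \emph{subquadratic} if $F_f(\gamma)<\infty$ for every $\gamma>0$. Bounded functions and Lipschitz functions are subquadratic.

\subsection{Classes of Losses}

We describe a class of losses only through their dependence on $x$. The following operation is a square-root analogue of the perspective transform of convex analysis.

\begin{definition}[Blend]
The \emph{blend} of functions $f_j:\R^{d_j}\to\R$, $j\in[m]$, with positive weights $u_j$ that sum to one, is
\[
f(x_1,\dots,x_m)=\sum_{j=1}^m u_j\,f_j\big(x_j/\sqrt{u_j}\big).
\]
\end{definition}

\begin{definition}[Admissible class]
A set $\C$ of continuous functions on Euclidean spaces is \emph{admissible} if it is closed under blends and under translations of the argument. A \emph{$\C$-instance} is an instance of \eqref{eq:constrained} with $\Loss(\theta;\cdot,y)\in\C$ for all $\theta$ and $y$.
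\end{definition}

Each of the following conditions defines an admissible class, as does any combination of them: being nonnegative, taking values in $[0,1]$, being $\Lambda$-Lipschitz, and being $L$-smooth (Lemma~\ref{lem:blend}). Here $L$-smooth means that the gradient is $L$-Lipschitz.

\section{Methodology}\label{sec:method}

We first record what one penalty guarantees. We then describe instances on which no efficient algorithm can guarantee more.

\subsection{The Guarantee of the Lagrangian Relaxation}

Fix an admissible class $\C$ and a level $a$ such that $\C_a=\{f\in\C:V_f<a\}$ is nonempty. Define
\begin{equation}\label{eq:tau}
H(\gamma)=\sup_{f\in\C_a}F_f(\gamma),\qquad
\tau=\inf_{\gamma>0}\{\gamma\epsilon+H(\gamma)\}.
\end{equation}
The number $\tau$ depends only on $\C$, $\epsilon$ and $a$.

\begin{proposition}\label{prop:upper}
On every $\C$-instance with $\OPT<a$ and for every $\gamma>0$, each $\delta$-minimizer $\theta$ of $P_\gamma$ satisfies $R(\theta)\le\gamma\epsilon+H(\gamma)+\delta$.
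\end{proposition}

\subsection{Hardness When the Relaxation Is a Linear Program}

Nonconvex training is hard even without an adversary. A lower bound is therefore informative about the relaxation only if the relaxation is easy on the hard instances. We arrange for it to be a linear program.

\begin{definition}[Linear instance]
Fix continuous subquadratic functions $f_0$ and $f_1$. A \emph{linear instance over $(f_0,f_1)$} is specified by a nonempty polytope $\Theta$, given by rational linear constraints, and rational vectors $y_1,\dots,y_G$ with $0<\ip{y_g}{\theta}<1$ on $\Theta$. Group $g$ consists of the single sample $(0,y_g)$. The loss $\Loss(\theta;\cdot,y_g)$ is the blend of $f_0$ and $f_1$ with weights $1-\ip{y_g}{\theta}$ and $\ip{y_g}{\theta}$.
\end{definition}

By Lemma~\ref{lem:blend}, the penalized losses of a linear instance are
\begin{equation}\label{eq:affine}
F_g(\theta,\gamma)=\big(1-\ip{y_g}{\theta}\big)F_{f_0}(\gamma)+\ip{y_g}{\theta}F_{f_1}(\gamma).
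\end{equation}
They are affine in $\theta$, so minimizing $P_\gamma$ is a linear program for every $\gamma>0$. It remains one if each group has its own penalty, weight and additive offset.

\begin{theorem}[Optimality of one penalty]\label{thm:main}
Let $\C$ be admissible, let $\C_a$ be nonempty, and define $\tau$ by \eqref{eq:tau}.
\begin{enumerate}
\item[(i)] If $s>\tau$, there are $\gamma,\delta>0$ such that, on every $\C$-instance with $\OPT<a$, each $\delta$-minimizer $\theta$ of $P_\gamma$ has $R(\theta)\le s$.
\item[(ii)] Suppose that the members of $\C$ are subquadratic. If $a\le s<\tau$, there are $f_0,f_1\in\C$ such that it is NP-hard to distinguish $\OPT<a$ from $\OPT>s$ on linear instances over $(f_0,f_1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a model with $R(\theta)\le s$ on all such instances with $\OPT<a$.
\end{enumerate}
\end{theorem}

The proof of (ii) has two steps. If no penalty certifies the level $s$ for all of $\C_a$, then two members of $\C_a$ already require incompatible penalties. A blend of these two has robust value below $a$ when its weight is near $0$ or $1$, and above $s$ on an interval in between. We then use the partial sums of a probability vector as the blending weights of different groups. The partial sums can avoid the interval only if the vector has a large entry, and such entries decode a Label Cover solution.

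\section{Explicit Thresholds}\label{sec:explicit}

\subsection{Standard Classes of Losses}

\begin{table}[h]
\centering
\caption{Optimal penalties and hardness thresholds under the promise $\OPT<a$. Here $a,L,\Lambda>0$ and $r=\sqrt{2\epsilon}$.}
\label{tab:main}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{clcc}
\toprule
& Loss as a function of $x$ & Penalty $\gamma$ & Threshold $\tau$\\
\midrule
1 & nonnegative & $a/\epsilon$ & $2a$\\
2 & nonnegative and $L$-smooth, with $\rho=\sqrt{L\epsilon/a}<1$ & $L/(\rho(2-\rho))$ & $2a/(2-\rho)$\\
3 & valued in $[0,1]$, with $a<1$ & $a(1-a)/\epsilon$ & $2a-a^2$\\
4 & $\Lambda$-Lipschitz & $\Lambda/(2r)$ & $a+\Lambda r/4$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:table}
For each row of Table~\ref{tab:main}, if $\OPT<a$, then every $\delta$-minimizer $\theta$ of $P_\gamma$ has $R(\theta)\le\tau+\delta$. For every $s\in[a,\tau)$, it is NP-hard to distinguish $\OPT<a$ from $\OPT>s$ on linear instances in the class. For nonnegative $L$-smooth losses with $L\epsilon\ge a$, both statements hold with the entries of row~1.
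\end{theorem}

Row~2 is the closest to the setting of \cite{konti}. Its penalty exceeds $L$, so the inner maximization in \eqref{eq:penalized} is strongly concave, as their analysis requires. The hard losses for this row are bounded and have bounded first and second derivatives in $(\theta,x)$, with bounds that do not grow with the instance. The hard losses for row~4 are affine in $x$, so the inner problem is strongly concave for every $\gamma>0$. In rows 1--3, the hardness persists if the infinite cost of changing $y$ is replaced by a finite quadratic cost (Remark~\ref{rem:finite}).

\subsection{Orthogonal Regression}

Linear instances use a designed loss and a designed parameter set. A sharp threshold also appears when both are standard. In orthogonal regression, the model is a unit vector $\theta\in\R^d$. The loss $\ip{\theta}{z}^2$ is the squared distance from the sample $z$ to the hyperplane $\theta^\perp$.

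Suppose that in group $g$ only the features in a set $S_g\subseteq[d]$ may shift, for example because different sites have different unreliable instruments. In the notation of Section~\ref{sec:setup}, the set $S_g$ and the remaining features are part of $y$.

\begin{assumption}\label{ass:tls}
Each matrix $\Sigma_g=\E_{\hat{\mathbb P}_g}zz^\top$ is diagonal, and $(\Sigma_g)_{ii}=1$ for $i\in S_g$.
\end{assumption}

\begin{theorem}\label{thm:tls}
Fix a rational radius $r>0$ and let $\alpha=(2+2r)/(2+r)$. For orthogonal regression with rational data under Assumption~\ref{ass:tls}, the following hold.
\begin{enumerate}
\item[(i)] For all $\gamma,t>0$, the condition $P_\gamma(\theta)\le t$ is a system of linear inequalities in $(\theta_i^2)_{i\in[d]}$. One linear program yields a model with $R(\theta)\le\alpha\,\OPT$, together with a penalty $\gamma$ for which every minimizer of $P_\gamma$ satisfies the same bound.
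\item[(ii)] It is NP-hard to approximate $\OPT$ within any constant factor smaller than $\alpha$.
\end{enumerate}
\end{theorem}

For example, the best polynomial-time ratio at radius $r=1$ is $4/3$ unless $\mathrm P=\mathrm{NP}$.

\section{Discussion}\label{sec:discussion}

Proposition~\ref{prop:dual} implies that
\[
\OPT=\inf_{\gamma_1,\dots,\gamma_G>0}\ \inf_{\theta\in\Theta}\ \max_g\{\gamma_g\epsilon+F_g(\theta,\gamma_g)\}.
\]
Near-optimal per-group penalties therefore exist whenever $\OPT$ is finite. On linear instances the minimization over $\theta$ is a linear program, so the difficulty lies in finding those penalties. The lower bounds cover every polynomial-time way of doing so, including gradient updates on the $\gamma_g$. They also cover methods that use no penalties.

The results have three limits. First, they concern the worst case, and per-group penalties may well help on a given dataset. Second, the number of groups grows in our reductions. When $G$ is small, a grid over penalty vectors may be affordable. Third, the upper bounds concern approximate global minimizers of $P_\gamma$. They do not extend to arbitrary stationary points, which are the target of the analysis in \cite{konti}.

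Nonconvexity in $\theta$ is essential to the reductions. If $\Theta$ is convex and the loss is convex in $\theta$, then \eqref{eq:constrained} is itself a convex problem. The relaxation was introduced in \cite{konti} for the nonconvex case.

\section{Conclusion}\label{sec:conclusion}

For the quadratic transport cost and every admissible class of subquadratic losses, one shared penalty attains the NP-hardness threshold of Group DRO with a Wasserstein ball around each group. The hardness holds even when all penalized problems are linear programs. We computed the threshold for four standard classes and for a family of orthogonal regression problems. Unless $\mathrm P=\mathrm{NP}$, a better polynomial-time guarantee requires further structure, such as convexity or a small number of groups.

\newpage
\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\section{Hardness Analysis}

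\subsection{Preliminaries}

\begin{definition}[Label Cover]
An instance consists of a bipartite graph with edge set $E\subseteq\mathcal U\times\mathcal W$, in which all vertices of $\mathcal U$ have the same positive degree, and a map $\pi_{vw}:[n]\to[n]$ for each edge $(v,w)$. A labeling $\ell:\mathcal U\cup\mathcal W\to[n]$ satisfies $(v,w)$ if $\pi_{vw}(\ell(v))=\ell(w)$. The \emph{value} of the instance is the largest fraction of edges that one labeling satisfies.
\end{definition}

We use the following consequence of the PCP and parallel repetition theorems.

\begin{theorem}[\cite{almss,raz}; see \cite{feige} for regularity]\label{thm:lc}
For every $\zeta\in(0,1)$ there is an $n$ such that it is NP-hard to distinguish Label Cover instances with alphabet $[n]$ and value $1$ from those with value at most $\zeta$.
\end{theorem}

For $\mu\in\R_+^n$, write $\mu(T)=\sum_{j\in T}\mu_j$ and $|\mu|=\mu([n])$. For $\pi:[n]\to[n]$, let $\pi\mu$ be the vector with entries $\mu(\pi^{-1}(j))$. The next lemma uses the ordering by ratios that is familiar from the adjusted winner procedure \cite{bt}.

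\begin{lemma}[Division]\label{lem:div}
Let $\mu,\nu\in\R_+^n$ be nonzero, let $p\in(0,1)$, and let $\eta=\max_j\min\{\mu_j,\nu_j\}$. There is a set $T\subseteq[n]$ with
\[
\mu(T)\ge(1-p)|\mu|-\eta,\qquad \nu([n]\setminus T)\ge p|\nu|-\eta .
\]
\end{lemma}

\begin{proof}
Discard the indices with $\mu_j=\nu_j=0$, and order the others so that $\mu_j/\nu_j\in[0,\infty]$ is nonincreasing. Choose $\xi=(1,\dots,1,\xi_k,0,\dots,0)$ with $\xi_k\in[0,1]$ and $\ip{\xi}{\mu}=(1-p)|\mu|$. Then
\[
\ip{\xi}{\mu}|\nu|-\ip{\xi}{\nu}|\mu|=\sum_{i<j}(\xi_i-\xi_j)(\mu_i\nu_j-\mu_j\nu_i)\ge0,
\]
so $\ip{\mathbf 1-\xi}{\nu}\ge p|\nu|$. Round $\xi_k$ to $0$ if $\mu_k\le\nu_k$, and to $1$ otherwise. One of $\ip{\xi}{\mu}$ and $\ip{\mathbf 1-\xi}{\nu}$ decreases by at most $\eta$, and the other does not decrease. Let $T$ be the support of the rounded vector.
\end{proof}

\subsection{Properties of the Constrained and Penalized Losses}

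We include the short proof of duality because our cost takes the value $+\infty$.

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Fix $g$ and $\theta$. Let $V(t)$ be the robust loss with budget $t\ge0$, and write $F(\gamma)=F_g(\theta,\gamma)$. The function $V$ is nondecreasing with $V(0)$ finite. It is concave, because couplings can be mixed. Each atom of $\hat{\mathbb P}_g$ can be moved separately, so
\[
F(\gamma)=\sup_{t\ge0}\{V(t)-\gamma t\}\qquad(\gamma\ge0).
\]
Hence $V(\epsilon)\le\gamma\epsilon+F(\gamma)$, which settles the case $V(\epsilon)=\infty$. Otherwise $V$ is finite everywhere by concavity and has a supergradient $\lambda\ge0$ at $\epsilon$. Thus $V(\epsilon)=\lambda\epsilon+F(\lambda)$. Since $F$ is nonincreasing, letting $\gamma\downarrow\lambda$ proves the claim.
\end{proof}

\begin{lemma}[Blends]\label{lem:blend}
If $f$ is the blend of $f_1,\dots,f_m$ with weights $u_j$, then $F_f=\sum_ju_jF_{f_j}$. Blending preserves nonnegativity, having values in $[0,1]$, being $\Lambda$-Lipschitz, and being $L$-smooth.
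\end{lemma}

\begin{proof}
Substituting $x_j=\sqrt{u_j}\,\xi_j$ gives
\[
f(x)-\frac\gamma2\|x\|^2=\sum_ju_j\Big(f_j(\xi_j)-\frac\gamma2\|\xi_j\|^2\Big),
\]
and the terms can be maximized separately. Each value of $f$ is an average of values of the $f_j$. If the $f_j$ are $\Lambda$-Lipschitz, then
\[
|f(x)-f(x')|\le\Lambda\sum_j\sqrt{u_j}\,\|x_j-x_j'\|\le\Lambda\|x-x'\|.
\]
Finally, the $j$th block of $\nabla f$ is $\sqrt{u_j}\,\nabla f_j(x_j/\sqrt{u_j})$. It depends only on $x_j$, and it is $L$-Lipschitz when $\nabla f_j$ is.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Choose $\theta^*$ with $R(\theta^*)<a$. Fix a group $g$ with samples $(x_i,y_i)$, and let $f\in\C$ be the equally weighted blend of the functions $x\mapsto\Loss(\theta^*;x_i+x,y_i)$. Lemma~\ref{lem:blend} gives $F_f=F_g(\theta^*,\cdot)$, and then Proposition~\ref{prop:dual} gives $V_f=V_g(\theta^*)<a$. Hence $F_g(\theta^*,\gamma)\le H(\gamma)$ for every $g$. A $\delta$-minimizer $\theta$ therefore satisfies
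\[
R(\theta)\le\gamma\epsilon+P_\gamma(\theta)\le\gamma\epsilon+P_\gamma(\theta^*)+\delta\le\gamma\epsilon+H(\gamma)+\delta.\qedhere
\]
\end{proof}

\begin{definition}[Gap pair]
Let $a\le s$. Two continuous subquadratic functions $f_0,f_1$ form an \emph{$(a,s)$-gap pair} if $V_{f_0}<a$, $V_{f_1}<a$, and some blend $f$ of $f_0$ and $f_1$ has $V_f>s$.
\end{definition}

\begin{lemma}[Two losses suffice]\label{lem:pair}
Under the hypotheses of Theorem~\ref{thm:main}(ii), the class $\C$ contains an $(a,s)$-gap pair.
\end{lemma}

\begin{proof}
For $f\in\C_a$, let $h_f(\gamma)=\gamma\epsilon+F_f(\gamma)$ on $[0,\infty)$. As a supremum of affine functions, $h_f$ is convex and lower semicontinuous. It is finite on $(0,\infty)$ and satisfies $h_f(\gamma)\ge\gamma\epsilon+f(0)$. Hence $I_f=\{\gamma\ge0:h_f(\gamma)\le s\}$ is a compact interval. It is nonempty because $V_f<a\le s$.

Suppose that some $\gamma'$ belongs to every $I_f$. Since $F_f$ is nonincreasing, we would have $h_f(\gamma)\le s+(\gamma-\gamma')\epsilon$ for all $f\in\C_a$ and $\gamma>\gamma'$. This contradicts $\tau>s$. Pairwise intersecting compact intervals have a common point, so two of the intervals are disjoint. Call them $I_{f_0}$ and $I_{f_1}$, with $I_{f_0}$ on the left.

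Pick $\bar\gamma>0$ strictly between them, so that $h_{f_0}(\bar\gamma)>s$ and $h_{f_1}(\bar\gamma)>s$. Let $d_j$ be a subgradient of $h_{f_j}$ at $\bar\gamma$. The function $h_{f_0}$ takes a smaller value to the left of $\bar\gamma$, and $h_{f_1}$ does so to the right. Thus $d_0>0>d_1$. Choose $p\in(0,1)$ with $(1-p)d_0+pd_1=0$. Then $(1-p)h_{f_0}+ph_{f_1}$ is minimized at $\bar\gamma$, where it exceeds $s$. By Lemma~\ref{lem:blend} and Proposition~\ref{prop:dual}, this minimum is the robust value of the blend with weights $(1-p,p)$.
\end{proof}

\subsection{Hardness Analysis for Linear Instances}

\begin{lemma}[Reduction]\label{lem:red}
If $(f_0,f_1)$ is an $(a,s)$-gap pair, then both hardness statements of Theorem~\ref{thm:main}(ii) hold for linear instances over $(f_0,f_1)$.
\end{lemma}

\begin{proof}
\emph{Constants.} Let $h_j(\gamma)=\gamma\epsilon+F_{f_j}(\gamma)$. The blend with weights $(1-u,u)$ has robust value
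\[
\psi(u)=\inf_{\gamma>0}\{(1-u)h_0(\gamma)+uh_1(\gamma)\}.
\]
On $(0,1)$ this function is finite and concave, and hence continuous. So $\psi>s$ on some closed interval $J\subset(0,1)$ with rational endpoints and length $\zeta>0$.

Choose $\gamma_0,\gamma_1>0$ with $h_j(\gamma_j)<a$. The values $h_1(\gamma_0)$ and $h_0(\gamma_1)$ are finite. Hence there is a rational $t\in(0,\frac12)$ with $J\subset(t,1-t)$ and
\begin{equation}\label{eq:cert}
(1-t)h_0(\gamma_0)+th_1(\gamma_0)<a,\qquad th_0(\gamma_1)+(1-t)h_1(\gamma_1)<a .
\end{equation}
In particular, $\psi(t)<a$ and $\psi(1-t)<a$. All of these constants depend only on $f_0,f_1,\epsilon,a,s$.

\emph{Construction.} Take a Label Cover instance from Theorem~\ref{thm:lc} with soundness $\zeta$. A model $\theta$ consists of a probability vector $\theta_v\in\R^n_+$ for each vertex of $\mathcal U\cup\mathcal W$. Let
\[
\Theta=\{\theta:\ \pi_{vw}\theta_v=\theta_w\text{ for all }(v,w)\in E\}.
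\]
If $\Theta$ is empty, which can be tested in polynomial time, then the Label Cover value is not $1$. In that case we output a fixed instance with one model, one group and blending weight in $J$.

Otherwise, create a group for each $(v,k)\in\mathcal U\times[n]$. The vector $y_{v,k}$ has entry $1-t$ at the coordinates $(v,i)$ with $i\le k$, entry $t$ at the coordinates $(v,i)$ with $i>k$, and zeros elsewhere. Thus
\[
u_{v,k}(\theta):=\ip{y_{v,k}}{\theta}=t+(1-2t)\sum_{i\le k}\theta_{v,i},
\qquad R(\theta)=\max_{v,k}\psi\big(u_{v,k}(\theta)\big).
\]

\emph{Completeness.} If a labeling satisfies every edge, then its indicator vectors form a point of $\Theta$. At that point every $u_{v,k}$ equals $t$ or $1-t$, so $\OPT<a$.

\emph{Soundness.} Suppose that $\theta\in\Theta$ and that no $u_{v,k}(\theta)$ lies in $J$. For each $v\in\mathcal U$, the nondecreasing sequence $t,u_{v,1},\dots,u_{v,n}=1-t$ must jump over $J$. So some label $i_v$ has $\theta_{v,i_v}>\zeta$. Give $v$ the label $i_v$, and give each $w\in\mathcal W$ a random label drawn from $\theta_w$. The edge $(v,w)$ is satisfied with probability
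\[
\theta_{w,\pi_{vw}(i_v)}\ge\theta_{v,i_v}>\zeta .
\]
Hence the Label Cover value exceeds $\zeta$. If that value is at most $\zeta$, then every $\theta\in\Theta$ has some $u_{v,k}(\theta)\in J$, and so $\OPT\ge\min_J\psi>s$.

For the search problem, run the supposed algorithm for its polynomial time bound. Accept if its output lies in $\Theta$ and has no $u_{v,k}$ in $J$. By the two preceding paragraphs, this test decides the Label Cover gap problem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), choose $\gamma>0$ with $\gamma\epsilon+H(\gamma)<s$, and apply Proposition~\ref{prop:upper} with $\delta=s-\gamma\epsilon-H(\gamma)$. Part (ii) follows from Lemmas~\ref{lem:pair} and~\ref{lem:red}.
\end{proof}

\begin{remark}[Finite cost on $y$]\label{rem:finite}
Suppose that $f_0$ and $f_1$ take values in an interval of length $B$. In Lemma~\ref{lem:red}, let $y$ move within $\{y_1,\dots,y_G\}$ under the cost $\frac12\|x-x'\|^2+\frac D2\|y-y'\|^2$. The penalized loss of group $g$ becomes
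\[
\max_{g'}\Big\{F_{g'}(\theta,\gamma)-\frac{\gamma D}{2}\|y_g-y_{g'}\|^2\Big\},
\]
so the relaxation is still a linear program. The balls only grow, which preserves soundness. Distinct vectors $y_g$ are at distance at least $1-2t$. If $\min\{\gamma_0,\gamma_1\}D(1-2t)^2\ge2B$, then the penalized losses at $\gamma_0$ and $\gamma_1$ are unchanged. Completeness then follows from \eqref{eq:cert} and weak duality.
\end{remark}

\subsection{Thresholds for the Standard Classes}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
The classes are admissible by Lemma~\ref{lem:blend}. In each row, the listed penalty and threshold satisfy $\tau=a+\gamma\epsilon$.

\emph{Upper bounds.} Let $f$ belong to the class and have $V_f<a$. Write $w=\|x\|/r$, so that $\frac\gamma2\|x\|^2=\gamma\epsilon w^2$. By Proposition~\ref{prop:upper}, it suffices to show that
\begin{equation}\label{eq:envelope}
f(x)\le a+\gamma\epsilon w^2\quad\text{for all }x .
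\end{equation}
If $w\le1$, then the point mass at $x$ is feasible, so $f(x)<a$. Now let $w>1$.

In row 1, move mass $w^{-2}$ to $x$ and leave the rest at the origin. Since $f\ge0$, this gives $f(x)\le aw^2$, which implies \eqref{eq:envelope}. The same bound applies to every subclass of the nonnegative functions.

In row 2, we have $0\le f(z-\nabla f(z)/L)\le f(z)-\|\nabla f(z)\|^2/(2L)$ for every $z$. Thus $\|\nabla f(z)\|\le\sqrt{2Lf(z)}$, and smoothness gives
\[
f(x)\le\Big(\sqrt{f(z)}+\sqrt{L/2}\,\|x-z\|\Big)^2 .
\]
Take $z=x/w$ and use $Lr^2/2=\rho^2a$. By the Cauchy--Schwarz inequality,
\[
f(x)\le a(1-\rho+\rho w)^2\le a\big((1-\rho)^2+\rho(2-\rho)\big)\Big(1+\frac{\rho w^2}{2-\rho}\Big)=a+\frac{a\rho}{2-\rho}\,w^2 .
\]

In row 3, we have both $f(x)\le1$ and $f(x)\le aw^2$. Averaging these with weights $a$ and $1-a$ gives $f(x)\le a+a(1-a)w^2$.

In row 4, comparison with $x/w$ gives $f(x)\le a+\Lambda r(w-1)\le a+\Lambda rw^2/4$.

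\emph{Lower bounds.} By Lemma~\ref{lem:red}, it suffices to exhibit gap pairs. We take $f_0\equiv a$ and find a subquadratic $f_1:\R\to\R$ in the class with $V_{f_1}\le a$. Moving the sample to $(0,r)$ shows that the blend with weights $(1-p,p)$ has robust value at least
\begin{equation}\label{eq:witness}
(1-p)a+pf_1\big(r/\sqrt p\big).
\end{equation}
It is enough to make \eqref{eq:witness} larger than $s$. The strict inequalities $V_{f_j}<a$ then follow on multiplying both functions by a number slightly below $1$ in rows 1--3, or on subtracting a small constant in row 4.

In row 2, let $m=r(1-\rho)/\rho$ and
\[
f_1(x)=LM^2\Big(1-e^{-(x+m)^2/(2M^2)}\Big).
\]
This function is bounded and nonnegative. With $\xi=(x+m)/M$, we have $|f_1''|=L|1-\xi^2|e^{-\xi^2/2}\le L$. Also $f_1(x)\le\frac L2(x+m)^2$, so Minkowski's inequality gives $V_{f_1}\le\frac L2(r+m)^2=a$. Take $\sqrt p=(1-\rho)/(2-\rho)$. As $M\to\infty$, the quantity \eqref{eq:witness} tends to
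\[
a\Big(1-p+\big(\rho+(1-\rho)\sqrt p\big)^2\Big)
=a\Big(1-\frac{(1-\rho)^2}{(2-\rho)^2}+\frac1{(2-\rho)^2}\Big)=\frac{2a}{2-\rho}.
\]
Hence it exceeds $s$ for a large fixed $M$. The derivatives of $(1-u)a+uf_1(x/\sqrt u)$ of order at most two are bounded on $[t,1-t]\times\R$, and $\|y_g\|\le\sqrt n$. This gives the regularity stated after Theorem~\ref{thm:table}.

In row 1, use the pair from row 2 with smoothness constant $L'=\rho^2a/\epsilon$, where $\rho<1$ satisfies $2a/(2-\rho)>s$. This pair is also $L$-smooth whenever $L\epsilon\ge a$, which proves the last sentence of the theorem.

In row 3, take $f_1(x)=\min\{1,ax^2/r^2\}$ and $p=a$. Then $V_{f_1}\le a$, and \eqref{eq:witness} equals $2a-a^2$.

In row 4, take $f_1(x)=a+\Lambda(x-r)$ and $p=\frac14$. Then $V_{f_1}=a$, and \eqref{eq:witness} equals $a+\Lambda r/4$.
\end{proof}

\subsection{Hardness Analysis for Orthogonal Regression}

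Write $\sigma_g=(\theta^\top\Sigma_g\theta)^{1/2}$ and $\beta_g=\|\theta_{S_g}\|$. Assumption~\ref{ass:tls} gives $\beta_g\le\sigma_g$, and it makes both $\sigma_g^2$ and $\beta_g^2$ linear in $(\theta_i^2)_i$. The first identity below is the known square-root regularization formula \cite{bkm}.

\begin{lemma}\label{lem:tls}
We have $V_g(\theta)=(\sigma_g+r\beta_g)^2$. For $\gamma,t>0$, we have $F_g(\theta,\gamma)\le t$ if and only if $\sigma_g^2+(2t/\gamma)\beta_g^2\le t$.
\end{lemma}

\begin{proof}
Minkowski's inequality gives $V_g\le(\sigma_g+r\beta_g)^2$. If $\beta_g=0$, equality is immediate. Otherwise it is attained by shifting each sample $z$ by $r\ip{\theta}{z}\theta_{S_g}/(\sigma_g\beta_g)$.

The penalized loss of a sample with $b=\ip{\theta}{z}$ is $\sup_{h\in\R}\{(b+\beta_gh)^2-\gamma h^2/2\}$. If $\gamma>2\beta_g^2$, this gives $F_g=\sigma_g^2\gamma/(\gamma-2\beta_g^2)$. If $\gamma=2\beta_g^2$ and $\sigma_g=0$, it gives $F_g=0$. In all other cases $F_g=\infty$. The stated equivalence holds in each case.
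\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tls}(i)]
The first claim follows from Lemma~\ref{lem:tls}. Let $Q_g(\theta)=\sigma_g^2+r(2+r)\beta_g^2$. From $\sigma_g\ge\beta_g$ and the Cauchy--Schwarz inequality,
\[
Q_g\le(\sigma_g+r\beta_g)^2\le\Big(1+\frac{r^2}{r(2+r)}\Big)Q_g=\alpha Q_g .
\]
Computing $t^*=\min_{\|\theta\|=1}\max_gQ_g(\theta)$ is a linear program over the simplex in the variables $\theta_i^2$. We have $t^*\le\OPT$, so every solution has $R(\theta)\le\alpha\,\OPT$.

If $t^*>0$, take $\gamma=2t^*/(r(2+r))$. By Lemma~\ref{lem:tls}, $P_\gamma(\theta)\le t^*$ if and only if $\max_gQ_g(\theta)\le t^*$. Hence every minimizer of $P_\gamma$ solves the linear program. If $t^*=0$, take any $\gamma>0$. Then $\min P_\gamma=0$, and every minimizer has $\sigma_g=\beta_g=0$ for all $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tls}(ii)]
For $b_0,b_1\ge0$, define
\[
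\varphi(b_0,b_1)=\frac{\big(\sqrt{(1+r)^2b_0+b_1}+r\sqrt{b_1}\big)^2}{(1+r)^2},
\qquad p=\frac{1+r}{4+2r}\in\Big(\frac14,\frac12\Big).
\]
The function $\varphi$ is nondecreasing in each argument and homogeneous of degree one. Since $(1+r)^2(1-p)+p=(2+r)^2p$, we have
\begin{equation}\label{eq:phi}
\varphi(1,0)=\varphi(0,1)=1,\qquad \varphi(1-p,p)=4p=\alpha .
\end{equation}

\emph{Construction.} Fix $\delta\in(0,1)$, and take a Label Cover instance with soundness $\zeta<\delta^4/16$. Let $N=|\mathcal U|$. The features are indexed by $\mathcal U\times[n]$. Create a group for each $w\in\mathcal W$, each ordered pair $(v,v')$ of possibly equal neighbors of $w$, and each $T\subseteq[n]$. For this group, define the disjoint sets
\[
A=\{(v,i):\pi_{vw}(i)\in T\},\qquad S=\{(v',i):\pi_{v'w}(i)\notin T\}.
\]
The shiftable features of the group are those in $S$. It has $4n^2$ samples: the vector $2n(1+r)e_k$ for each $k\in A$, the vector $2ne_k$ for each $k\in S$, and copies of the zero vector. Its second-moment matrix is diagonal, with entries $(1+r)^2$ on $A$, $1$ on $S$, and $0$ elsewhere. Thus Assumption~\ref{ass:tls} holds. The construction has polynomial size because $n$ is a constant.

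By Lemma~\ref{lem:tls}, the robust loss of the group is $(1+r)^2\varphi(\|\theta_A\|^2,\|\theta_S\|^2)$. Call a vector $\theta$ of arbitrary norm \emph{feasible} if $\varphi(\|\theta_A\|^2,\|\theta_S\|^2)\le1$ in every group. By homogeneity,
\begin{equation}\label{eq:hom}
\OPT=\frac{(1+r)^2}{\sup\{\|\theta\|^2:\theta\text{ feasible}\}} .
\end{equation}

\emph{Completeness.} Suppose that a labeling satisfies all edges, and let $\theta$ be the indicator vector of its restriction to $\mathcal U$. In each group, the labels of $v$ and $v'$ project to the same label of $w$. So $(\|\theta_A\|^2,\|\theta_S\|^2)$ is $(1,0)$ or $(0,1)$. By \eqref{eq:phi}, $\theta$ is feasible, and $\|\theta\|^2=N$.

\emph{Soundness.} Suppose that $\theta$ is feasible and $\|\theta\|^2>(1/\alpha+2\delta)N$. We show that the Label Cover value is at least $\delta^4/16$. Put $\mu_v=(\theta_{v,i}^2)_{i\in[n]}$. The groups with $T=[n]$ give $|\mu_v|\le1$. Hence the set
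\[
\mathcal U'=\{v\in\mathcal U:|\mu_v|\ge1/\alpha+\delta\}
\]
has more than $\delta N$ elements.

Let $v,v'\in\mathcal U'$ be neighbors of $w$, and set $\mu=\pi_{vw}\mu_v$ and $\nu=\pi_{v'w}\mu_{v'}$. Suppose that $\min\{\mu_j,\nu_j\}\le\delta/4$ for all $j$. Since $p>1/4$ and $1-p>1/4$, Lemma~\ref{lem:div} gives a set $T$ with
\[
\mu(T)>\frac{1-p}{\alpha},\qquad \nu([n]\setminus T)>\frac p\alpha .
\]
These two masses are $\|\theta_A\|^2$ and $\|\theta_S\|^2$ for the group $(w,v,v',T)$. Monotonicity, homogeneity and \eqref{eq:phi} then give $\varphi>1$ in that group, which contradicts feasibility. So some $j$ has $\mu_j,\nu_j>\delta/4$, and therefore
\begin{equation}\label{eq:corr}
\ip{\pi_{vw}\mu_v}{\pi_{v'w}\mu_{v'}}\ge\delta^2/16 .
\end{equation}

Draw a uniform edge $(v,w)$, and then an independent uniform neighbor $v'$ of $w$. By regularity, $v$ is uniform on $\mathcal U$. Given $w$, the vertices $v$ and $v'$ are independent and identically distributed. Jensen's inequality therefore gives $\Pr[v,v'\in\mathcal U']\ge\delta^2$.

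Now label all vertices independently. Label $v\in\mathcal U$ according to $\mu_v$, and label $w\in\mathcal W$ according to the average of $\pi_{v'w}\mu_{v'}$ over its neighbors $v'$. In both cases, assign any remaining probability arbitrarily. By \eqref{eq:corr}, the expected fraction of satisfied edges is at least
\[
\E\,\ip{\pi_{vw}\mu_v}{\pi_{v'w}\mu_{v'}}\ge\delta^4/16>\zeta .
\]

By \eqref{eq:hom}, instances of value $1$ therefore have $\OPT\le(1+r)^2/N$, while instances of value at most $\zeta$ have $\OPT\ge(1+r)^2/((1/\alpha+2\delta)N)$. The ratio of these bounds tends to $\alpha$ as $\delta\to0$.
\end{proof}

\end{document}
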